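# TailFloor: How Rare Can Dense Subgraphs Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick $k\le n/2$ nodes of an $n$-node simple graph at random and count the edges among them. How light can the upper tail of this count be, given only the edge density $p$? Measure the excess over the mean in units of $k(1-k/n)/(2p)$. For $u$ bounded below 1, we prove that every graph reaches excess $u$ with probability at least $e^{-(1+o(1))\Lambda}$, where $\Lambda=(-u-\log(1-u))/(2p^3)$, provided that $\log(2/p)\ll\Lambda\ll\min(k,pk^2)$. For $u\ge1$ and $p$ bounded below $1/2$, the probability is at least $e^{-O(u^3/p^4)}$, provided that $u^3/p^4$ is at most a small multiple of $k$. At suitable densities and for large $k$, explicit graphs match the first exponent asymptotically, and match the second up to a constant factor when $u$ is bounded above 1. The extremal exponent therefore jumps from order $p^{-3}$ to order $p^{-4}$ at $u=1$.

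## Introduction

TellTail (Hooi et al. 2020) scores a subgraph by how far its mass, or number of edges, lies in the tail of the mass distribution of random subsets of the same size. Its authors plot these distributions for real graphs and find far more dense subgraphs than a Poisson model predicts. Could some other graph have far fewer?

Let $G$ be a simple graph with $n$ nodes and $p\binom n2>0$ edges. Let $S$ be a uniformly random set of $k$ nodes, where $2\le k\le n/2$, and let $e(S)$ be its mass. Define:

$$
\operatorname{Tail}(u)=\mathbb P\left(e(S)\ge p\binom k2+u\cdot\frac{k(1-k/n)}{2p}\right),\qquad \phi(u)=-u-\log(1-u).
$$

**Problem 1 (Tail Floor).** Given $p$ and $u$, how small can $\operatorname{Tail}(u)$ be?

We give two lower bounds, neither of which assumes anything about the degrees, and a construction that matches them. We write $x\ll y$ for $x=o(y)$.

**Theorem 1 (Chi-Square Floor).** Fix $\delta>0$. Consider any sequence of triples $(G,k,u)$ with $k\le n/2$ and $0<u\le1-\delta$, and set $\Lambda=\phi(u)/(2p^3)$. If $\log(2/p)\ll\Lambda\ll\min(k,pk^2)$, then:

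$$
\operatorname{Tail}(u)\ge e^{-(1+o(1))\Lambda}.
$$

Here $\Lambda$ is the Chernoff exponent for a chi-square variable with $p^{-3}$ degrees of freedom to fall to $1-u$ times its mean.

**Theorem 2 (Cubic Floor).** For every $\epsilon>0$ there are $c,C>0$ such that, if $p\le1/2-\epsilon$, $k\le n/2$, $u\ge p$ and $u^3/p^4\le ck$, then:

$$
\operatorname{Tail}(u)\ge e^{-Cu^3/p^4}.
$$

**Theorem 3 (Tightness).** Let $2\le s\le Q$ be powers of the same prime. There is a graph $\Gamma(Q,s)$ whose balanced blow-ups have limiting density $p_0=(1-1/Q)/s$. On these blow-ups, $\operatorname{Tail}(u)$ converges to a limit $T_{Q,s}(u)$ as $k\to\infty$ with $k\le n/2$. For each $\delta\in(0,1)$ there are $c,C>0$ such that:

- **(a)** If $0<u\le1-\delta$, then $T_{Q,Q}(u)\le\exp\left(-(1-C/Q)\,\phi(u)/(2p_0^3)\right)$.
- **(b)** If $u\ge1+\delta$ and $s\ge4$ is a power of 2, then $T_{Q,s}(u)\le\exp(-cu^3/p_0^4)$ for some $Q$.

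These results have three consequences.

- **Poisson is a floor for moderate deviations.** Let $k\ll n$ and $\mu=p\binom k2$. If $\log(2/p)\ll t^2\ll\min(p^{-3},k,pk^2)$, Theorem 1 gives $\mathbb P(e(S)\ge\mu+t\sqrt\mu)\ge e^{-(1+o(1))t^2/2}$. On the logarithmic scale, no graph has a lighter tail than Poisson in this range. By Theorem 3, this fails once $t$ has order $p^{-3/2}$.
- **The floor has a jump.** The extremal exponent has order $p^{-3}$ for each fixed $u<1$, and order $p^{-4}$ for each fixed $u>1$.
- **Positive discrepancy has a sharp constant.** If the average degree satisfies $n^{2/3}\ll d\ll n$, Theorem 1 gives a set of $\lfloor n/2\rfloor$ nodes with excess mass at least $(1/8-o(1))n^2/d$. The graphs $\Gamma(Q,Q)$, which have $d\sim n^{3/4}$, show that $1/8$ cannot be increased.

Some restrictions are necessary. A star with $k=\lfloor n^{3/4}\rfloor$ has $\mathbb P(e(S)>0)\le p^{1/4}$, so assuming only $\Lambda\to\infty$ would not suffice in Theorem 1. A balanced complete bipartite graph has $\operatorname{Tail}(1)=0$, so Theorem 2 needs a bound on $p$. The last section shows that the tail can also vanish when $u^3/p^4$ is a large multiple of $k$.

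Our results concern the mass $e(S)$, and not the degree-adjusted mass that TellTail also uses. Tightness is proved for $k$ large in terms of $p$ and $u$. We do not determine the floor inside the window $u\to1$.

## Related Work

**Positive discrepancy.** The closest results concern the endpoint of the tail, $\operatorname{disc}^+(G)=\max_R\left(e(R)-p\binom{|R|}2\right)$. Extending (Alon 1997), (Räty, Sudakov, and Tomon 2023) proved that it is $\Omega(n\sqrt d)$ for $1\le d\le n^{2/3}$ and $\Omega(n^2/d)$ for $n^{2/3}\le d\le n^{4/5}$. Their conjectured bound $\Omega_\epsilon(nd^{1/3})$ for $d\le(1/2-\epsilon)n$ was proved by (Janzer, Tomon, and Yip 2026).

Those theorems produce one dense set, with an unspecified constant. Ours count dense sets of a prescribed size and excess. Theorem 1 also sharpens the $n^2/d$ bound as stated above. Theorem 2, with $k=\lfloor n/2\rfloor$ and $u^3=cp^4k$, recovers the $nd^{1/3}$ bound for large $d$.

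**Random induced subgraphs.** (Alon et al. 2020) bound the point probabilities of $e(S)$ from above. For independent node sampling, (Warnke 2017) obtains lower bounds on upper tails, in part by sampling more nodes than expected. That is unavailable when $k$ is fixed.

**Borrowed ideas.** We take from (Räty, Sudakov, and Tomon 2023) the ideas of correlating each node positively with its neighbors and of treating high degrees separately. The weights in the proof of Theorem 1 are modeled on the entropy-minimizing drift of (Föllmer 1985).

The exponent 3 goes back to the eigenvalue bound of (Balla 2021); see also (Ihringer 2023). The entrywise squaring in the proof of Theorem 2 appears in proofs of that bound, including the one in (Janzer, Tomon, and Yip 2026). We also use the rounding of (Goemans and Williamson 1995).

The graphs $\Gamma(Q,s)$ come from elliptic affine polar graphs (Brouwer and Van Maldeghem 2022) by a quotient in the manner of (Godsil and Hensel 1992). We claim no novelty for the graphs themselves.

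## Reduction to Independent Sampling

We first show that the mass comes close to its mean reasonably often. The argument is the standard fourth-moment method (Veraar 2008).

**Lemma 1.** There is an absolute constant $c>0$ such that, for every graph on $n\ge4$ nodes, every $2\le k\le n$ and every $0<\eta\le1$:

$$
\mathbb P(e(S)\ge\mathbb E e(S)-\eta k)\ge c\eta^4.
$$

*Proof.* Let $A$ be the adjacency matrix and $d_v$ the degrees. Set $b_v=(d_v-p(n-1))/(n-2)$. Set $M_{ij}=A_{ij}-p-b_i-b_j$ for $i\ne j$, and $M_{ii}=0$. Then $|b_v|\le2$ and $|M_{ij}|\le5$. The vector $b$ and each row of $M$ sum to zero. Writing $b(S)$ and $M(S)$ for sums over the nodes and unordered pairs of $S$:

$$
X:=e(S)-\mathbb Ee(S)=(k-1)b(S)+M(S).
$$

Complementing $S$ negates $b(S)$ and preserves $M(S)$. To bound their moments, we may therefore use a random set $J$ of size $j=\min(k,n-k)$.

Let $\beta$ be the average of $b_v^2$. Sampling with replacement can only increase the expectation of a convex function of the sum (Hoeffding 1963), so $\mathbb Eb(J)^4\le3(j\beta)^2+4j\beta$. Since $\mathbb Eb(J)^2\ge j\beta/2$, we get $\|b(J)\|_4=O(\|b(J)\|_2+1)$.

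For $M(J)$ we may assume $j\ge2$. Choose distinct random nodes $a_1,a_1',\dots,a_j,a_j'$, let $J=\{a_1,\dots,a_j\}$, and define:

$$
F=\sum_{i<l}\left(M_{a_ia_l}-M_{a_ia_l'}-M_{a_i'a_l}+M_{a_i'a_l'}\right).
$$

The zero row sums give:

$$
\mathbb E[F\mid J]=\left(1+\frac{2(j-1)}{n-j}+\frac{j(j-1)}{(n-j)(n-j-1)}\right)M(J).
$$

Hence $\|M(J)\|_4\le\|F\|_4$. Swapping each $a_i$ with $a_i'$ at random preserves the law of $F$, and turns it into a multilinear quadratic form in $j$ independent signs with coefficients at most 20 in absolute value. The $L^4$ norm of such a form is at most three times its $L^2$ norm (Bonami 1970). Thus $\|M(J)\|_4=O(k)$, and the triangle inequality gives $\|X\|_4=O(\|X\|_2+k)$.

If $\|X\|_2\le\eta k$, Cantelli's inequality gives probability at least $1/2$. Otherwise $\|X\|_4=O(\|X\|_2/\eta)$. Hölder's inequality then gives:

$$
\frac{\|X\|_2^3}{\|X\|_4^2}\le\mathbb E|X|=2\,\mathbb EX_+\le2\|X\|_2\,\mathbb P(X>0)^{1/2},
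$$

which proves the lemma. ∎

For a graph with $N$ nodes and density $p'$, define $Z=e(R)-p'\binom{|R|}2$. Under $\mathbb P_q$, the set $R$ contains each node independently with probability $q$.

**Lemma 2.** Let $0<\gamma\le1/10$, $k\le N\le n$, $q=(1+\gamma)k/N<1$ and $\sigma=k\sqrt p\ge8$. Let $z\ge0$ and $0<L\le\gamma^2k/6-2$. Suppose that $\mathbb P_q(Z>z)\ge e^{-L}$ for every $N$-node graph with density in $[(1-4/\sigma)p,\,p]$. Then in $G$, with an absolute constant $c>0$:

$$
\mathbb P\left(e(S)\ge p\binom k2+(1-5\gamma)z-2\sigma\right)\ge c\,(pk/N)^4e^{-L}.
$$

*Proof.* Draw a uniform $N$-set $T$, then $R\subseteq T$ from $\mathbb P_q$, then a uniform $k$-subset $S$ of $R$. If $|R|<k$, draw $S$ from $T$ instead. By symmetry, $S$ is uniform.

By Lemma 1, $e(T)\ge p\binom N2-\sigma$ with probability at least $cp^2(k/N)^4$. On this event, delete edges from $G[T]$ to get a graph $G'$ with exactly $\lceil p\binom N2-\sigma\rceil$ edges. Its density $p'$ is in the stated interval, and $p'\binom k2\ge p\binom k2-\sigma$.

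By the Chernoff bound, $|R|\notin[k,(1+2\gamma)k]$ has probability at most $2e^{-\gamma^2k/6}\le e^{-L}/2$. So with probability at least $e^{-L}/2$, the size of $R$ is in this interval and $Z>z$ in $G'$. For such $R$:

$$
\mathbb E[e_{G'}(S)\mid T,R]=p'\binom k2+\frac{k(k-1)}{|R|(|R|-1)}Z\ge p\binom k2-\sigma+(1-5\gamma)z.
$$

Finally, apply Lemma 1 to $G'[R]$ with $\eta=\sqrt p$. ∎

## From Tilted Means to Tail Probabilities

In this section and in Propositions 1 and 2, the graph has $N$ nodes, $m>0$ edges, density $p$ and average degree $d=p(N-1)$. Fix $q_0\in(0,1/2]$, let $q\in[q_0,1-q_0]$, and put $w=q(1-q)$. Here $C$ denotes a constant that depends only on $q_0$ and may change between lines.

Let $x_v$ indicate that $v\in R$, and let $y_v=x_v-q$. Set $U_{ij}=A_{ij}-p$ for $i\ne j$, and $U_{ii}=0$. Then:

$$
Z=q\sum_v(d_v-d)y_v+\sum_{i<j}U_{ij}y_iy_j. \tag{1}
$$

We will generate $x$ from signs $\varepsilon_v$, independently in each coordinate, by the rule:

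$$
\mathbb P(x_v=1\mid\varepsilon)=q+q_0\varepsilon_v. \tag{2}
$$

Uniform independent signs give $\mathbb P_q$.

The next lemma says that if the upper tail is light, no inexpensive change of measure can raise the mean much.

**Lemma 3.** Suppose that $z>0$, $L\ge C$ and $\mathbb P_q(Z>z)\le e^{-L}$. Let $\nu$ be any distribution of $x$, and let $\ell=\log(d\nu/d\mathbb P_q)$. Then, for $0\le L'<L$:

$$
\mathbb E_\nu Z\le Cz\left(1+\frac{\mathbb E_\nu\ell}{L}\right), \tag{3}
$$

$$
\mathbb E_\nu Z\le z+Cz\,\frac{1+\mathbb E_\nu(\ell-L')_+}{L-L'}. \tag{4}
$$

*Proof.* Let $r'\ge r\ge2$ and $\rho=\sqrt{(r-1)/(r'-1)}$. On uniform signs, the noise operators with correlations $\pm\rho$ are contractions from $L^r$ to $L^{r'}$ (Bonami 1970).

Define $K_\pm$ on functions of $x$ by conditioning on $\varepsilon$ in (2), applying the noise operator, and conditioning on $x$. These are positive contractions from $L^r(\mathbb P_q)$ to $L^{r'}(\mathbb P_q)$. We have $\mathbb E[y_v\mid\varepsilon]=q_0\varepsilon_v$ and $\mathbb E[\varepsilon_v\mid x]=q_0y_v/w$. So $K_\pm$ multiplies the degree-$j$ part of (1) by $(\pm\tau)^j$, where $\tau=\rho q_0^2/w\le1$. Hence:

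$$
\tau^2Z=\left(\tfrac{1+\tau}2K_++\tfrac{1-\tau}2K_-\right)Z\le\left(\tfrac{1+\tau}2K_++\tfrac{1-\tau}2K_-\right)Z_+.
$$

With $B=2q_0^{-4}$, this gives $\|Z_+\|_{r'}\le B(r'/r)\|Z_+\|_r$.

Take $r=L/(2\log(4B))\ge2$. By the Cauchy–Schwarz inequality:

$$
\|Z_+\|_r\le z+e^{-L/(2r)}\|Z_+\|_{2r}\le z+\tfrac12\|Z_+\|_r.
$$

Therefore $\|Z_+\|_j\le2Bz\max(1,j/r)$ for all $j\ge1$. Set $\lambda=r/(4eBz)$, a constant multiple of $L/z$. Summing the exponential series gives $\mathbb E_qe^{\lambda Z_+}\le e^{r/(2e)}+2\le e^L$, so:

$$
\mathbb E_\nu e^{\lambda Z_+-\ell-L}\le1.
$$

Jensen's inequality now gives (3).

For (4), let $E=\{Z>z\}$, $g=L-L'$ and $b=\mathbb E_\nu(\ell-L')_+$. Splitting according to whether $\ell>L'+g/2$ gives:

$$
\nu(E)\le2b/g+e^{-g/2}\le2(b+1)/g.
$$

Also $\lambda Z_+\le2L+(\ell-L)_++e^{\lambda Z_+-\ell-L}$. Thus:

$$
\lambda\,\mathbb E_\nu[Z\mathbf 1_E]\le2L\nu(E)+b+1\le5L(b+1)/g.
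$$

Since $Z\le z$ outside $E$, this proves (4). ∎

**Lemma 4.** Assume the hypotheses of Lemma 3. Let $0<\gamma\le1$, $D\ge(1+\gamma)d$ and $LD/m\le\gamma^2q_0^2$. Then the nodes of degree above $D$ have total degree at most $C\gamma^{-1}z\sqrt{m/(LD)}$.

*Proof.* Call this set $H$ and its total degree $h$. Let $\nu$ raise the inclusion probability of each node of $H$ by $\eta=\sqrt{LD/m}$. Since $|H|\le2m/D$, the relative entropy is $\mathbb E_\nu\ell\le\eta^2|H|/w\le CL$. Using (1), $d|H|\le h/(1+\gamma)$ and $\eta\le\gamma q_0$:

$$
\mathbb E_\nu Z\ge q\eta(h-d|H|)-\tfrac12\eta^2d|H|\ge\tfrac14q_0\gamma\eta h.
$$

Compare this with (3). ∎

## Proof of Chi-Square Floor (Theorem 1)

We first prove the version for independent sampling.

**Proposition 1.** Fix $q_0$ and $\delta\in(0,1)$. Along any sequence with $0<u\le1-\delta$ and $1\ll\Lambda=\phi(u)/(2p^3)\ll\min(N,m)$, we eventually have:

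$$
\mathbb P_q\left(Z>(1-\delta)\frac{uwN}{2p}\right)\ge e^{-(1+\delta)\Lambda}.
$$

*Proof.* Suppose not, and pass to a subsequence on which the bound fails. Lemmas 3 and 4 then apply with $z=(1-\delta)uwN/(2p)$ and $L=(1+\delta)\Lambda$. We will construct $\nu$ such that:

$$
\mathbb E_\nu Z\ge(1-o(1))\frac{uwN}{2p},\qquad\mathbb E_\nu(\ell-\Lambda)_+=o(\Lambda). \tag{5}
$$

This contradicts (4) with $L'=\Lambda$. Implicit constants may depend on $q_0$ and $\delta$.

Set $a=u/(1-u)$ and $\theta=a/(pd)$. Since $\Lambda\asymp u^2/p^3$, we have:

$$
p\to0,\qquad\theta^2m\asymp\Lambda,\qquad\theta m=\frac{aN}{2p}\asymp z.
$$

**Step 1: removing hubs.** Let $\gamma\to0$ so slowly that $\Lambda/N+\Lambda/m+p\ll\gamma^8$. Put $D=\max((1+\gamma)d,\gamma^{-4})$. Then:

$$
\theta^2D\asymp\Lambda D/m\ll\gamma^2,\qquad D^2\ll m,\qquad p\theta D\le a+o(1). \tag{6}
$$

By Lemma 4, only $O(\gamma m)$ edges meet nodes of degree above $D$. Deleting them leaves a graph $G_0$ with $(1-o(1))m$ edges and maximum degree at most $D$.

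**Step 2: ordering the nodes.** Give the nodes independent uniform labels $r_v\in[0,1]$, and order them by decreasing label. Let $f_v$ count the later neighbors of $v$ in $G_0$. Define $\theta_v=\theta/(1+ar_v)$ and:

$$
\Sigma_1=\sum_v\theta_vf_v,\qquad\Sigma_2=\sum_v\theta_v^2f_v,\qquad\Sigma_3=\sum_v\theta_v^2\binom{f_v}2.
$$

Given $r_v=r$, each neighbor of $v$ is later independently with probability $r$. With (6), this gives:

$$
\begin{aligned}
\mathbb E(\Sigma_1-p\Sigma_3)&\ge\theta m\left(\int_0^1\left[\frac{2r}{1+ar}-\frac{ar^2}{(1+ar)^2}\right]dr-o(1)\right)=(1-o(1))\frac{uN}{2p},\\
\tfrac12\mathbb E\Sigma_2&\le\theta^2m\int_0^1\frac{r\,dr}{(1+ar)^2}=(1+o(1))\Lambda.
\end{aligned}
$$

The two integrals equal $1/(1+a)$ and $\phi(u)/a^2$, respectively.

Changing the label of a node of degree $j$ in $G_0$ changes $\Sigma_1,\Sigma_2,\Sigma_3$ by at most $\theta j$, $\theta^2j$ and $2\theta^2Dj$. The squared degrees sum to at most $2Dm$. By the Efron–Stein inequality, $\Sigma_1$ and $p\Sigma_3$ therefore have standard deviation $O(\theta\sqrt{Dm})=o(z)$, and $\Sigma_2$ has standard deviation $o(\Lambda)$. So we can fix labels for which:

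$$
\Sigma_1-p\Sigma_3\ge(1-o(1))\frac{uN}{2p},\qquad\Sigma_2\le(2+o(1))\Lambda. \tag{7}
$$

Both $\Sigma_1$ and $p\Sigma_3$ are $O(z)$. Number the nodes $1,\dots,N$ in this order.

**Step 3: the tilted distribution.** Generate $x_1,x_2,\dots$ in turn. Given the past, let $x_v=1$ with probability $q+Y_v$, and set $\xi_v=x_v-q-Y_v$. The drift is defined recursively by:

$$
Y_{iv}=\sum_{j<i}c_{jv}\xi_j\quad(i\le v),\qquad Y_v=Y_{vv},
$$

$$
c_{iv}=\theta_i\,\mathbf 1\{iv\in G_0,\ |Y_{iv}|\le\gamma\}\quad(i<v).
$$

Each sum freezes once it leaves $[-\gamma,\gamma]$. Thus $|Y_v|\le\gamma+\theta=o(1)$, and the procedure defines a distribution $\nu$.

The $\xi_i$ are martingale differences, bounded by 1, with conditional variances $w+o(1)$ uniformly. Each $c_{iv}$ is known before $x_i$ is drawn. Hence $\mathbb E_\nu Y_{iv}^2\le\theta^2D\ll\gamma^2$. By Chebyshev's inequality, $\mathbb E_\nu c_{iv}=(1-o(1))\theta_i$ uniformly over edges of $G_0$.

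**Step 4: the gain.** Since $y_v=\xi_v+\sum_{j<v}c_{jv}\xi_j$, we have $\mathbb E_\nu y_v=0$. For $i<v$, orthogonality of martingale differences gives:

$$
\mathbb E_\nu y_iy_v=\mathbb E_\nu c_{iv}\xi_i^2+\sum_{j<i}\mathbb E_\nu c_{ji}c_{jv}\xi_j^2.
$$

Every term is nonnegative. The sum over edges of the original graph is at least $(w-o(1))\Sigma_1$. The sum over all pairs is at most $(w+o(1))(\Sigma_1+\Sigma_3)$. As $p\to0$, equation (1) gives $\mathbb E_\nu Z\ge w(\Sigma_1-p\Sigma_3)-o(z)$. With (7), this is the first half of (5).

**Step 5: the cost.** Node $v$ contributes to $\ell$ the amount:

$$
\operatorname{KL}\big(\operatorname{Ber}(q+Y_v)\,\|\,\operatorname{Ber}(q)\big)+\xi_v\log\frac{(q+Y_v)(1-q)}{q(1-q-Y_v)}.
$$

The second terms are martingale differences. Their total variance is $O(\sum_v\mathbb E_\nu Y_v^2)=O(\Sigma_2)=O(\Lambda)$, so their sum has $L^1$ norm $o(\Lambda)$.

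The first term is $(1+o(1))Y_v^2/(2w)$, uniformly. Expanding the squares:

$$
\sum_vY_v^2=\sum_i\left(\xi_i^2\sum_{v>i}c_{iv}^2+2\xi_i\sum_{v>i}c_{iv}Y_{iv}\right).
$$

The conditional means of these summands add up to at most $(w+o(1))\Sigma_2$. By Step 3, the $i$th summand has $L^2$ norm $O(\theta^2f_i\sqrt D)$. After the conditional means are subtracted, the sum is a martingale with variance:

$$
O\Big(\theta^4D\sum_if_i^2\Big)=O(\Lambda^2D^2/m)=o(\Lambda^2).
$$

Thus $\ell$ is at most $(1+o(1))\Sigma_2/2$ plus a term of $L^1$ norm $o(\Lambda)$. With (7), this is the second half of (5). ∎

*Proof of Theorem 1.* We may assume $\delta<1$. Fix $0<\gamma\le\delta/40$, and set:

$$
N=\min(n,\lceil k/\gamma\rceil),\qquad q=(1+\gamma)k/N,\qquad u'=(1+20\gamma)u\le1-\delta/2.
$$

Then $\gamma/2\le q\le k/n+2\gamma$, so $wN\ge(1-4\gamma)k(1-k/n)$.

Since $\sigma^2=pk^2\to\infty$, the graphs in Lemma 2 have density $(1-o(1))p$, and at most $p$. Also $\phi(u')\le(1+O_\delta(\gamma))\phi(u)$, because $x\phi'(x)/\phi(x)\le2/(1-x)$ on $(0,1)$. Apply Proposition 1 to the worst of these graphs, with $u'$ and $\gamma$ in place of $u$ and $\delta$. It shows that the hypothesis of Lemma 2 eventually holds with:

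$$
z=(1-\gamma)\frac{u'wN}{2p},\qquad L=(1+O_\delta(\gamma))\Lambda.
$$

Let $\Delta=uk(1-k/n)/(2p)$ be the required excess. Then:

$$
(1-5\gamma)z\ge(1-10\gamma)(1+20\gamma)\Delta\ge(1+5\gamma)\Delta.
$$

Moreover $\Delta/\sigma\asymp\sqrt\Lambda\to\infty$, so the loss of $2\sigma$ is absorbed. The factor $c(pk/N)^4$ is $e^{-o(\Lambda)}$ because $\log(2/p)\ll\Lambda$. Hence eventually $\operatorname{Tail}(u)\ge e^{-(1+O_\delta(\gamma))\Lambda}$, and $\gamma$ was arbitrary. ∎

## Proof of Cubic Floor (Theorem 2)

We show that a light tail forces $-U$ to be close, off the diagonal, to a positive semidefinite matrix of small trace. The entrywise square of that matrix then gives a tilt that violates (3).

**Proposition 2.** Given $q_0$ and $\epsilon>0$, there is $\kappa>0$ such that, if $p\le1/2-\epsilon$ and $1/(\kappa p)\le L\le\kappa N$, then:

$$
\mathbb P_q\left(Z>\kappa N(pL)^{1/3}\right)\ge e^{-L}.
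$$

*Proof.* Let $\kappa$ be small, $\tau=(pL)^{1/3}\ge1$ and $z=\kappa N\tau$. Suppose that the bound fails, so that Lemmas 3 and 4 apply. Since $m\ge pN^2/4$, we have:

$$
L\le z\le2\kappa\sqrt{mL},\qquad d\ge1. \tag{8}
$$

**Step 1: Gaussian tilts.** Let $X\succeq-I/2$ be symmetric, with constant diagonal $\eta\ge0$. Suppose that its eigenvalues satisfy $\sum_i\min(\lambda_i^2,|\lambda_i|)\le L$. Draw $g\sim\mathcal N(0,I+X)$, set $\varepsilon_v=\operatorname{sign}(g_v)$, and generate $x$ by (2).

By data processing, the relative entropy of $x$ from $\mathbb P_q$ is at most $\frac12\sum_i(\lambda_i-\log(1+\lambda_i))\le L$. We have $\mathbb Ey_v=0$, and $\mathbb Ey_iy_j=(2q_0^2/\pi)\arcsin(X_{ij}/(1+\eta))$ for $i\ne j$. So (1) and (3) give:

$$
\sum_{i\ne j}U_{ij}\arcsin\frac{X_{ij}}{1+\eta}\le Cz. \tag{9}
$$

**Step 2: duality.** Let $\mathcal B$ be the set of symmetric matrices with zero diagonal and $\|X\|_F^2\le L$. We have $|\arcsin t-t|\le t^2$ on $[-1,1]$. So (8) and (9) give $\langle U,X\rangle\le Cz$ for all $X\in\mathcal B$ with $X\succeq-I/2$. As $\mathcal B$ is compact and convex, the minimax theorem (Sion 1958) yields:

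$$
\inf_{W\succeq0}\max_{X\in\mathcal B}\left(\langle U+W,X\rangle+\tfrac12\operatorname{tr}W\right)=\max_{X\in\mathcal B,\ X\succeq-I/2}\langle U,X\rangle\le Cz.
$$

Thus some $W\succeq0$ satisfies:

$$
\operatorname{tr}W\le Cz,\qquad\Big(\sum_{i\ne j}(U_{ij}+W_{ij})^2\Big)^{1/2}\le\frac{Cz}{\sqrt L}\le C\kappa\sqrt m. \tag{10}
$$

**Step 3: discarding large diagonal entries.** Let $H=\{v:W_{vv}>\tau\}$, so that $|H|\le C\kappa N$. Apply Lemma 4 with $\gamma=1$ and $D=2d$, noting that $LD/m=4L/N\le4\kappa$. By (8), at most $C\kappa m$ edges meet nodes of degree above $2d$. Hence at most $C\kappa m+2d|H|\le C\kappa m$ edges meet $H$.

The entries of $U$ are $1-p$ on edges and $-p$ on non-edges. Summing over ordered pairs of distinct nodes, (10) and the triangle inequality give:

$$
\sum_{\text{edges avoiding }H}W_{ij}^2\ge2m\left((1-p)^2-C\kappa\right),\qquad\sum_{\text{non-edges}}W_{ij}^2\le2m\left(p(1-p)+C\kappa\right).
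$$

**Step 4: squaring.** Put $\eta=L/N\le\kappa$. Let $X_{ii}=\eta$ for all $i$. For $i\ne j$, let $X_{ij}=\eta W_{ij}^2/\tau^2$ if $i,j\notin H$, and $X_{ij}=0$ otherwise.

The entrywise square of a positive semidefinite matrix is positive semidefinite, and we have only increased its diagonal. So $X\succeq0$, $\operatorname{tr}X=L$ and $0\le X_{ij}\le\eta$, and (9) applies. For $0\le t\le\eta$ we have $t/(1+\eta)\le\arcsin(t/(1+\eta))\le t$. Therefore the left side of (9) is at least:

$$
\frac{2m\eta}{\tau^2}\left((1-p)^3-p^2(1-p)-C\kappa\right).
$$

Here $(1-p)^3-p^2(1-p)=(1-p)(1-2p)\ge\epsilon$, and $m\eta\ge N\tau^3/4$. For small $\kappa$, we obtain $\epsilon N\tau/4\le C\kappa N\tau$. This is a contradiction once $\kappa<\epsilon/(4C)$. ∎

*Proof of Theorem 2.* Use Lemma 2 with $N=2k$, $\gamma=1/10$ and $q=0.55$. Take $\kappa$ from Proposition 2, and set:

$$
L=C_0u^3/p^4\ge C_0/p,\qquad z=\kappa N(pL/2)^{1/3}.
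$$

Choose $C_0\ge2/\kappa$ so large that $z\ge6uk/p$. The hypotheses give $k\ge1/(cp)$ and $L\le C_0ck$. For small $c$, we therefore have $\sigma\ge8$ and $L\le\min(\kappa N,k/600-2)$.

Proposition 2 applies at every density in $[p/2,p]$, so the hypothesis of Lemma 2 holds. Since $\sigma\le k\le uk/p$, the resulting excess is $z/2-2\sigma\ge uk/p$. Its probability is $\Omega(p^4)e^{-L}=e^{-O(L)}$. ∎

## Proof of Tightness (Theorem 3)

**The graphs.** For $x\in\mathbb F_{Q^2}$, write $\bar x=x^Q$. Let $H$ be an additive subgroup of $\mathbb F_Q$ of index $s$. Define $\Gamma(Q,s)$ as the Cayley graph on $\mathbb F_{Q^2}\times\mathbb F_Q\times(\mathbb F_Q/H)$ with connection set:

$$
\{(x,\,y,\,x\bar x/y+H):x\in\mathbb F_{Q^2},\ y\in\mathbb F_Q^\times\}.
$$

This set is symmetric and omits zero. The graph has $n_0=Q^3s$ nodes and degree $Q^2(Q-1)=p_0n_0$.

**Lemma 5.** The nontrivial eigenvalues of $\Gamma(Q,s)$ lie in $\{Q,\,0,\,-Q(Q-1),\,-Q^2\}$. At most $sQ^2$ of them are negative.

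*Proof.* Let $\psi$ be a nontrivial additive character of $\mathbb F_Q$. The eigenvalues are:

$$
\sum_{y\ne0}\sum_x\psi(\bar\alpha x+\alpha\bar x+\beta y+\omega x\bar x/y).
$$

Here $\alpha\in\mathbb F_{Q^2}$, $\beta\in\mathbb F_Q$, and $\omega$ ranges over the $s$ elements with $\psi(\omega H)=\{1\}$.

- **case 1:** $\omega=0$. The sum is 0 if $\alpha\ne0$. It is $-Q^2$ for the $Q-1$ choices with $\alpha=0$ and $\beta\ne0$.
- **case 2:** $\omega\ne0$. The norm $x\bar x$ takes each nonzero value $Q+1$ times, so $\sum_x\psi(tx\bar x)=-Q$ for $t\ne0$. Completing the square turns the eigenvalue into $-Q\sum_{y\ne0}\psi(y(\beta-\alpha\bar\alpha/\omega))$. This is $-Q(Q-1)$ for the $(s-1)Q^2$ choices with $\beta=\alpha\bar\alpha/\omega$, and $Q$ otherwise. ∎

*Proof of Theorem 3.* A balanced blow-up replaces each node by an independent class of $n/n_0$ nodes, and each edge by a complete bipartite graph. Its density is $p=p_0n/(n-1)$. Let $A_0$ be the adjacency matrix of $\Gamma(Q,s)$. Let $v_i$ be the number of nodes of $S$ in class $i$, minus $k/n_0$. Then $2e(S)=p_0k^2+v^TA_0v$, so:

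$$
2\left(e(S)-p\binom k2\right)=pk(1-k/n)+v^TA_0v. \tag{11}
$$

By the central limit theorem for sampling without replacement (Hájek 1960), $v/\sqrt{k(1-k/n)/n_0}$ converges in law to a standard Gaussian on the space of vectors with sum zero. The nontrivial eigenvalues $\lambda_i$ sum to $-p_0n_0$. So, with independent standard Gaussians $g_i$:

$$
T_{Q,s}(u)=\mathbb P(\Xi\ge u/p_0),\qquad\Xi=p_0+\frac1{n_0}\sum_i\lambda_ig_i^2=\frac1{n_0}\sum_i\lambda_i(g_i^2-1).
$$

The limit exists because $\Xi$ has a continuous distribution.

**(a)** Let $s=Q$ and $a=u/(1-u)$. By enlarging $C$, we may assume $Q\ge2/\delta\ge2a$. Lemma 5 and $\phi(a/Q)\le a^2/Q^2$ give:

$$
\log\mathbb Ee^{aQ^2\Xi/2}=\frac12\sum_i\phi(a\lambda_i/Q^2)\le\frac{Q^3}2\phi(-a)+\frac{Q^2a^2}2.
$$

Now $1/p_0\ge Q$ and $au-\phi(-a)=\phi(u)$. By Markov's inequality:

$$
\log T_{Q,Q}(u)\le-\frac{Q^3}2\phi(u)+\frac{Q^2a^2}2.
$$

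The claim follows from $a^2\le2\phi(u)/\delta^2$ and $Q^3=(1-1/Q)^3/p_0^3$.

**(b)** Let $Q$ be the largest power of 2 that is at most $us/(1+\delta)$. Then $Q\ge s$ and $Q\ge us/4$, and:

$$
u/p_0\ge us+us/Q\ge(1+\delta)Q+1.
$$

By Lemma 5, $\Xi\le1+(Q/n_0)\sum_ig_i^2$. The Chernoff bound for a chi-square variable gives:

$$
T_{Q,s}(u)\le\mathbb P\left(\chi^2_{n_0}\ge(1+\delta)n_0\right)\le e^{-n_0\phi(-\delta)/2}.
$$

Finally, $n_0\ge u^3s^4/64$ and $s\ge1/(2p_0)$. ∎

**The endpoint.** Take $G=\Gamma(Q,s)$ itself. Then $\|v\|^2=k(1-k/n)$, so by (11) every set of any size $k$ has excess at most $(Q+1)k(1-k/n)/2$. This proves the two remaining claims of the Introduction:

- $\operatorname{Tail}(u)=0$ at $u=p(Q+2)$. For $k=\lfloor n/2\rfloor$, this value has $u^3/p^4=\Theta(k)$.
- For $s=Q$, we get $\operatorname{disc}^+(G)\le(Q+1)n/8=(1/8+o(1))n^2/d$.
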